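\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\esssup}{ess\,sup}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Subregular Quadrangle Theorem: A Short Proof by a Covering Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

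\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the Quadrangle Theorem of Grechuk, Malandii, Rockafellar, and Uryasev, which links subregular measures of risk, deviation, regret, and error. The theorem is proved in full, for extended-real-valued functionals on $\cL^p$ with $1\le p\le\infty$. The proof rests on one estimate, obtained by covering a finite-dimensional unit sphere with an increasing family of open sets. This estimate replaces both the boundedness lemma and the separate nondegeneracy argument of the original proof. It also reduces the Mixing Theorem and the existence of solutions in linear regression to a paragraph each.
\end{abstract}

\section{Introduction}

This paper simplifies the proof of the central result of Grechuk, Malandii, Rockafellar, and Uryasev \cite[Theorem 13]{GMRU}. No result of that paper, or of the other works cited here, is used in the proofs. Only elementary facts about compact sets in normed spaces are needed.

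\paragraph{Background.}
The Risk Quadrangle (RQ) of Rockafellar and Uryasev \cite{RU} attaches to a random variable $X$ a \emph{risk} $\cR(X)$, a \emph{deviation} $\cD(X)$, a \emph{regret} $\cV(X)$, an \emph{error} $\cE(X)$, and a set of constants $\cS(X)$ called its \emph{statistic}. They are tied together as follows.

\begin{tcolorbox}[title=\small Quadrangle Relationships, halign title=center, colback=white, colbacktitle=white, coltitle=black, fonttitle=\bfseries]
\vspace{-0.4cm}
\begin{gather*}
\cR(X)=\E[X]+\cD(X),\qquad \cV(X)=\E[X]+\cE(X),\\
\cD(X)=\min_C\cE(X-C),\qquad \cR(X)=\min_C\{C+\cV(X-C)\},\\
\cS(X)=\argmin_C\cE(X-C)=\argmin_C\{C+\cV(X-C)\}.
\end{gather*}
\end{tcolorbox}

The Quadrangle Theorem asserts that these formulas respect the axioms of the four functionals and that the minima exist. Its first version \cite{RU} concerned \emph{regular} functionals and assumed that $\cE(X_n)\to0$ forces $\E[X_n]\to0$. Rockafellar and Royset \cite[Lemma 2.1 and Theorem 2.2]{RR} removed that assumption (see also the survey \cite{Royset}). The version in \cite{GMRU} covers \emph{subregular} functionals, for which an error may vanish at nonzero variables but not along a whole ray. This admits the error of support vector regression and that of the biased mean quadrangle \cite{MU}.

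\paragraph{Motivation.}
Three assertions about $\cD(X)=\inf_C\cE(X-C)$ carry the weight of the theorem. The minimizers form a nonempty compact interval when the infimum is finite, $\cD$ is closed, and $\cD$ does not vanish along the ray of any nonconstant $X$.

\medskip
\textbf{\textit{Earlier arguments.}}
The proof in \cite{GMRU} uses two separate devices. For the first two assertions it adapts the lemma of \cite{RR}, in which an unbounded sequence of constants is rescaled to reach a contradiction. For the third it introduces the radial function $Y\mapsto\sup\{\lambda\ge0:\cE(\lambda Y)=0\}$, proves it upper semicontinuous, bounds it on a circle in the plane spanned by $1$ and $X$, and returns to $\cD$ through polar coordinates and attainment of the infimum. The Mixing Theorem and linear regression then receive further compactness arguments of their own \cite[Theorem 16 and Proposition 30]{GMRU}.

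\medskip
\textbf{\textit{The present argument.}}
All of these follow from one estimate. For a level $b$ and a finite-dimensional subspace $L$, there is a constant $K$ such that
\[
Z\in L,\quad \cE(X-Z)\le b\qquad\Longrightarrow\qquad \|Z\|\le K(1+\|X\|).
\]
Its proof covers the unit sphere of $L$ by the sets $\{Y:\cE(tY)>b\}$, $t>0$. These sets are open in the \emph{whole} space, so a neighborhood of the sphere is covered as well, and that neighborhood accounts for $X$. The line of constants then gives the first two assertions, and the plane spanned by $1$ and $X$ gives the third.

The contribution is this simplification, and its ingredients have clear precedents. Passing from a locally uniform bound on sublevel sets to attainment and closedness is standard in parametric minimization \cite[Theorem 1.17]{RW}, and the same step occurs in \cite{RR,GMRU}. The use of compactness in the plane spanned by $1$ and $X$ comes from \cite{GMRU}. For $X=0$, the estimate is the classical fact that a finite-dimensional closed convex set containing no ray is bounded \cite[Theorem 8.4]{Rock}. Closedness of $\cD$ could also be deduced from Dieudonn\'e's theorem on differences of closed convex sets \cite{Dieu}, whose relevance to risk measures is noted in \cite[Section 3.4]{FKM}. The covering argument makes these appeals to recession theory unnecessary.

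\paragraph{Outline.}
Section \ref{sec:ex} gives two examples that show what the estimate must handle. Section \ref{sec:theory} recalls the axioms and proves the Quadrangle Theorem and then the Mixing Theorem. Section \ref{sec:reg} treats linear regression.

\section{Examples of Error Measures}\label{sec:ex}

In the first example the estimate is visible directly. In the second, the error controls neither the norm nor the mean. Neither example is needed later.

\begin{example}[Vapnik Error, $\varepsilon>0$]
On $\cL^1$, let $\cE(X)=\E[(|X|-\varepsilon)_+]$, where $x_+=\max\{x,0\}$ (see \cite[Example 5]{GMRU}). Since $\cE(Y)\ge\|Y\|_1-\varepsilon$, the inequality $\cE(X-C)\le b$ gives $|C|\le b+\varepsilon+\|X\|_1$. If $X=\pm1$ with equal probabilities, then $\cD(\lambda X)=(\lambda-\varepsilon)_+$ for $\lambda>0$. Thus the deviation may detect nonconstancy only after scaling.
\end{example}

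\begin{example}[Weighted Absolute Error]
On $\cL^1(0,1)$, let $\cE(X)=\int_0^1\omega|X(\omega)|\,d\omega$. The variables $X_n=n\mathbf 1_{(0,1/n)}$ have mean and norm $1$, whereas $\cE(X_n)=1/(2n)$. Let $L$ be the closed hyperplane of variables with mean zero. Then $\lambda(1-X_n)\in L$, so $\inf_{Z\in L}\cE(\lambda-Z)=0$ for every $\lambda>0$, and this infimum is not attained. The restriction to finite-dimensional subspaces therefore cannot be dropped.
\end{example}

\section{Theoretical Framework}\label{sec:theory}

This section fixes the setting, which is that of \cite{GMRU}, and gives the proofs.

\subsection{Definitions and Axioms}

Fix a probability space and $p\in[1,\infty]$, and give $\cL^p$ its norm topology. Relations between random variables hold almost surely, and real numbers are identified with constant variables. A functional $\cF:\cL^p\to(-\infty,\infty]$ is \emph{closed} if all sets $\{\cF\le b\}$, $b\in\R$, are closed. It is \emph{monotone} if $X\le Y$ implies $\cF(X)\le\cF(Y)$, and \emph{positively homogeneous} if $\cF(\lambda X)=\lambda\cF(X)$ for all $\lambda>0$.

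\begin{definition}[Subregular error and deviation]\label{def:ed}
A \emph{subregular error measure} is a closed convex $\cE:\cL^p\to[0,\infty]$ such that
\begin{itemize}
\item[(E1)] $\cE(0)=0$;
\item[(E2)] each $X\ne0$ has $\cE(\lambda X)>0$ for some $\lambda>0$.
\end{itemize}
A \emph{subregular deviation measure} is a closed convex $\cD:\cL^p\to[0,\infty]$ such that
\begin{itemize}
\item[(D1)] $\cD(C)=0$ for all $C\in\R$;
\item[(D2)] each nonconstant $X$ has $\cD(\lambda X)>0$ for some $\lambda>0$.
\end{itemize}
\end{definition}

\begin{definition}[Subregular regret and risk]
A \emph{subregular regret measure} is a closed convex $\cV:\cL^p\to(-\infty,\infty]$ such that
\begin{itemize}
\item[(V1)] $\cV(X)\ge\E[X]$ for all $X$, with equality at $X=0$;
\item[(V2)] each $X\ne0$ has $\cV(\lambda X)>\E[\lambda X]$ for some $\lambda>0$.
\end{itemize}
A \emph{subregular risk measure} is a closed convex $\cR:\cL^p\to(-\infty,\infty]$ such that
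\begin{itemize}
\item[(R1)] $\cR(X)\ge\E[X]$ for all $X$, with equality at constants;
\item[(R2)] each nonconstant $X$ has $\cR(\lambda X)>\E[\lambda X]$ for some $\lambda>0$.
\end{itemize}
\end{definition}

Four such functionals form a \emph{subregular quadrangle} with statistic $\cS$ if they obey the relationships displayed in the Introduction. When an objective is identically $\infty$, every feasible point counts as a minimizer.

The definition of a subregular error measure makes sense on any real normed space, and we use it there too. Convexity and (E1) give
\begin{equation}\label{eq:scale}
\cE(tY)\ge t\,\cE(Y)\qquad\text{for all $Y$ and all $t\ge1$}.
\end{equation}

\subsection{Fundamental Theorems}

We begin with the main result, \cite[Theorem 13]{GMRU}.

\begin{theorem}[Quadrangle Theorem]\label{thm:quad}
The following hold on $\cL^p$ for every $p\in[1,\infty]$.
\begin{itemize}
\item[(a)] The formula $\cR(X)=\E[X]+\cD(X)$ defines a bijection between subregular deviation measures and subregular risk measures. It preserves positive homogeneity in both directions, and $\cR$ is monotone exactly when
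\begin{equation}\label{eq:monD}
\cD(X)\le\esssup X-\E[X]\qquad\text{for all }X.
\end{equation}

\item[(b)] The formula $\cV(X)=\E[X]+\cE(X)$ defines a bijection between subregular error measures and subregular regret measures. It preserves positive homogeneity in both directions, and $\cV$ is monotone exactly when
\begin{equation}\label{eq:monE}
\cE(X)\le|\E[X]|\qquad\text{for all }X\le0.
\end{equation}

\item[(c)] If $\cV$ is a subregular regret measure, then $\cR(X)=\inf_C\{C+\cV(X-C)\}$ is a subregular risk measure. Positive homogeneity and monotonicity each pass from $\cV$ to $\cR$.

\item[(d)] If $\cE$ is a subregular error measure, then $\cD(X)=\inf_C\cE(X-C)$ is a subregular deviation measure. Positive homogeneity passes from $\cE$ to $\cD$, and \eqref{eq:monE} implies \eqref{eq:monD}.

\item[(e)] Whenever the infimum in (c) or (d) is finite, its minimizers form a nonempty compact interval. If $\cV$ and $\cE$ correspond under (b), the two problems have the same set of minimizers $\cS(X)$, and $\cS(X+C)=\cS(X)+C$ for all $C\in\R$.
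\end{itemize}
\end{theorem}

The substance of the theorem is contained in the next proposition.

\begin{proposition}\label{prop:main}
Let $\cE$ be a subregular error measure on a normed space $\cX$, let $L\subseteq\cX$ be a finite-dimensional subspace, and put $\cD_L(X)=\inf_{Z\in L}\cE(X-Z)$.
\begin{itemize}
\item[(i)] For each $b\in[0,\infty)$ there is $K>0$ such that, for all $X\in\cX$ and $Z\in L$,
\begin{equation}\label{eq:key}
\|Z\|>K(1+\|X\|)\quad\Longrightarrow\quad\cE(X-Z)>b.
\end{equation}
\item[(ii)] $\cD_L$ is closed and convex. If $\cD_L(X)<\infty$, the minimizers $Z$ form a nonempty compact convex set.
\item[(iii)] If $X\notin L$, then $\cD_L(\lambda X)\to\infty$ as $\lambda\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The sets $G_t=\{Y\in\cX:\cE(tY)>b\}$, $t>0$, are open. By \eqref{eq:scale} and (E2), they increase with $t$ and cover $\cX\setminus\{0\}$. The unit sphere of $L$ is compact, so some $G_s$ contains it, together with its $\delta$-neighborhood in $\cX$ for some $\delta>0$. Put $K=\max\{s,1/\delta\}$. If $t:=\|Z\|>K(1+\|X\|)$, then $(X-Z)/t$ is at distance $\|X\|/t<\delta$ from the unit vector $-Z/t$. Hence it lies in $G_s\subseteq G_t$, which means that $\cE(X-Z)>b$.

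(ii) Let $X_n\to X$ and $\cD_L(X_n)\le b<\infty$. Choose $Z_n\in L$ with $\cE(X_n-Z_n)\le b+1/n$. By (i) at level $b+1$, the $Z_n$ are bounded, so a subsequence converges to some $Z\in L$. Since $\cE$ is closed, $\cE(X-Z)\le b$. This shows that $\cD_L$ is closed, and the case $X_n=X$, $b=\cD_L(X)$ produces a minimizer. The set of minimizers $\{Z\in L:\cE(X-Z)\le\cD_L(X)\}$ is closed and convex, and it is bounded by (i). Convexity of $\cD_L$ follows on taking the infimum over $Z,Z'\in L$ in
\[
\cD_L(\theta X+(1-\theta)X')\le\theta\,\cE(X-Z)+(1-\theta)\,\cE(X'-Z'),\qquad 0<\theta<1.
\]

(iii) Given $b\ge0$, take $K$ from (i) for the subspace $L+\R X$. By \eqref{eq:key} with $0$ in place of $X$, every vector of that subspace with norm above $K$ has error above $b$. For all $Z\in L$ we have $\|\lambda X-Z\|\ge\lambda d$, where $d=\operatorname{dist}(X,L)>0$. Hence $\cD_L(\lambda X)\ge b$ once $\lambda>K/d$.
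\end{proof}

What remains is routine. It is left to the reader in \cite{GMRU} and written out here for completeness.

\begin{proof}[Proof of Theorem \ref{thm:quad}]
\emph{Parts (a) and (b).} Expectation is linear and continuous on $\cL^p$. Adding or subtracting it therefore preserves closedness, convexity, and positive homogeneity. It also matches (D1)--(D2) with (R1)--(R2), and (E1)--(E2) with (V1)--(V2).

For monotonicity we use a standard criterion (cf.\ \cite{RU}): a closed convex $\cF$ with $\cF(0)=0$ is monotone if and only if $\cF(W)\le0$ for all $W\le0$. Necessity is clear. For sufficiency, let $W=X-Y\le0$. Then
\[
\cF(X-tY)\le(1-t)\cF(Y)+t\,\cF(W/t)\le(1-t)\cF(Y),\qquad 0<t<1,
\]
and closedness gives $\cF(X)\le\cF(Y)$ as $t\downarrow0$. For $\cF=\cV$ the criterion is \eqref{eq:monE}. Condition \eqref{eq:monD} reads $\cR(X)\le\esssup X$, so it implies the criterion for $\cF=\cR$. Conversely, it follows from monotonicity and $\cR(C)=C$, being trivial when $\esssup X=\infty$.

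\emph{Part (d).} Apply Proposition \ref{prop:main} with $L$ the constants, so that $\cD=\cD_L$. Item (ii) gives closedness and convexity, (iii) gives (D2), and $0\le\cD(C)\le\cE(0)=0$ gives (D1). Positive homogeneity is inherited through the substitution $C\mapsto\lambda C$. If \eqref{eq:monE} holds and $m=\esssup X<\infty$, then $\cD(X)\le\cE(X-m)\le m-\E[X]$, which proves \eqref{eq:monD}.

\emph{Parts (c) and (e).} For $\cV$ and $\cE$ corresponding under (b),
\[
C+\cV(X-C)=\E[X]+\cE(X-C).
\]
The two problems thus have the same minimizers, and $\cR(X)=\E[X]+\cD(X)$. Part (c) follows by applying (b), (d), and (a) in turn. When the infimum is finite, the minimizers form a nonempty compact interval by Proposition \ref{prop:main}(ii). Shifting the variable of minimization gives $\cS(X+C)=\cS(X)+C$.
\end{proof}

\begin{remark}
The estimate \eqref{eq:key} characterizes subregularity among nonnegative closed convex functionals vanishing at $0$: applied to lines $L$ with $X=0$ and $b=0$, it returns (E2). It also bounds $\cS$ uniformly on any set where $\|X\|$ and $\cD(X)$ are bounded, which includes \cite[Proposition 15]{GMRU}.
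\end{remark}

The same proposition, on a product space, yields \cite[Theorem 16]{GMRU}. The regular case of that result is due to \cite{RU}.

\begin{theorem}[Mixing Theorem]
Let $(\cR_k,\cD_k,\cV_k,\cE_k)$, $k=1,\dots,r$, be subregular quadrangles with statistics $\cS_k$. Let $\lambda_1,\dots,\lambda_r$ be positive with sum $1$, and put $L=\{(C_1,\dots,C_r)\in\R^r:\sum_k\lambda_kC_k=0\}$. Then
\begin{gather*}
\cR(X)=\sum_k\lambda_k\cR_k(X),\qquad \cD(X)=\sum_k\lambda_k\cD_k(X),\\
\cV(X)=\min_{(C_k)\in L}\sum_k\lambda_k\cV_k(X-C_k),\qquad
\cE(X)=\min_{(C_k)\in L}\sum_k\lambda_k\cE_k(X-C_k)
\end{gather*}
form a subregular quadrangle with statistic $\cS(X)=\sum_k\lambda_k\cS_k(X)$. If all the given quadrangles are positively homogeneous, or all have monotone risk and regret, the mixture has the same property.
\end{theorem}

\begin{proof}
The functional $(X_1,\dots,X_r)\mapsto\sum_k\lambda_k\cE_k(X_k)$ is a subregular error measure on $(\cL^p)^r$. Applying Proposition \ref{prop:main} to it, we have $\cE(X)=\cD_L(X,\dots,X)$ with the minimum attained. Since $(X,\dots,X)\in L$ only for $X=0$, items (ii) and (iii) show that $\cE$ is a subregular error measure. The formulas give $\cV(X)=\E[X]+\cE(X)$ and $\cR(X)=\E[X]+\cD(X)$ directly, and they preserve positive homogeneity and monotonicity.

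Every $B\in\R^r$ is uniquely of the form $B_k=C+C_k$ with $(C_k)\in L$, namely with $C=\sum_k\lambda_kB_k$. Hence
\[
\min_C\cE(X-C)=\min_{B\in\R^r}\sum_k\lambda_k\cE_k(X-B_k)=\cD(X).
\]
If this value is finite, $B$ is optimal exactly when each $B_k\in\cS_k(X)$, so the optimal $C$ form the set $\sum_k\lambda_k\cS_k(X)$. If it is infinite, both sets equal $\R$. Theorem \ref{thm:quad} supplies the remaining relationships.
\end{proof}

\section{Linear Regression}\label{sec:reg}

Given $Y,X_1,\dots,X_n\in\cL^p$, consider the problem
\begin{equation}\label{eq:reg}
\min_{(c_0,\dots,c_n)\in\R^{n+1}}\ \cE\Big(Y-c_0-\sum_{i=1}^nc_iX_i\Big).
\end{equation}
Solutions were shown to exist in \cite[Theorem 3.1]{RUZ} under assumptions that include positive homogeneity, and in \cite[Proposition 30]{GMRU} for all subregular errors. The general statement needs no new argument.

\begin{proposition}
For any subregular error measure $\cE$, the solution set of \eqref{eq:reg} is nonempty, closed, and convex.
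\end{proposition}

\begin{proof}
Let $L=\operatorname{span}\{1,X_1,\dots,X_n\}$. If $\cD_L(Y)=\infty$, every coefficient vector is a solution. Otherwise the solution set is the preimage of the nonempty compact convex set in Proposition \ref{prop:main}(ii) under the linear map $c\mapsto c_0+\sum_ic_iX_i$ from $\R^{n+1}$ onto $L$.
\end{proof}

\end{document}
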